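# Computing Harm: A Short Proof of Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckers, Chockler, and Halpern defined a quantitative notion of harm in causal models. Their main complexity theorem says that computing it is $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete, and their hardness argument passes through two versions of maximum satisfiability. We give a short, direct proof whose only outside ingredient is the NP-completeness of SAT. For hardness, we build a model with three kinds of equation in which the harm, written in binary, is the transcript of a given oracle computation. For membership, one binary search suffices, even for causes with many conjuncts.

## 1 Introduction

If automated systems are to be judged by how much harm they do, we need to know how hard that amount is to compute. Beckers, Chockler, and Halpern [1] (BCH from now on) define quantitative harm by extending their qualitative account [2], which rests on Halpern's definition of actual causality [3]. Their Theorem 2 states that computing quantitative harm is complete for polynomial time with logarithmically many NP queries.

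The only proof of this theorem that we know of is that of BCH, which follows Chockler and Halpern's analysis of responsibility [4]. Its lower bound has three stages. An oracle computation is reduced to maximizing the number of true variables in a designated set. That problem is reduced to maximizing the total number of true variables, which is in turn reduced to harm.

We show that the intermediate problems can be dropped. Harm is already a maximum over outcomes, and a machine that asks logarithmically many queries has only polynomially many runs. We can therefore give each run its own outcome and let the definition of harm select the correct one.

The ingredients have well-known sources. The description of the correct run as a lexicographic maximum comes from Krentel [5], and BCH use it too. Halpern [3, Section 5] encodes satisfiability in a causal model by guarding a formula with a switch variable, and notes that minimality is vacuous for a single conjunct. Our upper bound uses the census technique of Hemachandra [6] and Kadin [7]. We prove the few lines that we need from each. Our contribution is to apply them to harm directly.

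Sections 2 and 3 recall the definitions, and Section 4 contains the whole proof. Section 5 compares it with that of BCH, and Section 6 concludes. The appendix, on which the main proof does not depend, treats the question of whether there is any harm at all.

## 2 Causal Models and Actual Causes

The definitions in this section and the next are those of [1].

A *causal model* $M$ has exogenous variables and finitely many endogenous variables. Each endogenous variable $Y$ has a finite range $\mathcal R(Y)$ and an equation that gives its value in terms of the other variables. The dependencies are assumed to be acyclic. A *context* $\vec u$, which assigns values to the exogenous variables, thus determines a unique solution, whose values we call *actual*. We write $(M,\vec u)\models[\vec Y\gets\vec y]\,\varphi$ if $\varphi$ holds in the solution obtained once the equations for $\vec Y$ are replaced by the constants $\vec y$. One endogenous variable $O$ is designated as the *outcome*.

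**Definition 1.** $\vec X=\vec x$ rather than $\vec X=\vec x'$ is an *actual cause* of $O=o$ rather than $O=o'$ in $(M,\vec u)$ if:

- **AC1.** The actual values of $\vec X$ and $O$ are $\vec x$ and $o$.
- **AC2.** We have $o'\ne o$, and $(M,\vec u)\models[\vec X\gets\vec x',\vec W\gets\vec w]\,O=o'$ for some set $\vec W$ of endogenous variables outside $\vec X$, with actual values $\vec w$.
- **AC3.** No strict subset of $\vec X$ has values that satisfy AC1 and AC2 for these $o$ and $o'$.

We say that the variables in $\vec W$ are *frozen*. A set $\vec X$ *reaches* $o'$ if AC2 holds for some $\vec x'$ and $\vec W$, where $o$ is the actual outcome. The pair $(\vec x',\vec W)$ is then a *witness*. The empty set reaches nothing, since the actual solution still satisfies the equations after any variables are frozen.

## 3 Quantitative Harm

A *causal utility model* is a causal model together with a utility function $\mathbf u:\mathcal R(O)\to\mathbb R$ and a default utility $d$.

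**Definition 2.** Let $\vec x$ and $o$ be the actual values of $\vec X$ and $O$, and put
$$h(o')=\max\bigl(0,\ \min(d,\mathbf u(o'))-\mathbf u(o)\bigr).$$
The *quantitative harm* $QH(M,\vec u,\vec X)$ is the largest $h(o')$ such that, for some $\vec x'$, $\vec X=\vec x$ rather than $\vec X=\vec x'$ is an actual cause of $O=o$ rather than $O=o'$. It is $0$ if there is no such $o'$.

In the terminology of Section 2,
$$QH(M,\vec u,\vec X)=\max\bigl(\{0\}\cup\{h(o'):\vec X\text{ reaches }o'\text{ and no strict subset of }\vec X\text{ does}\}\bigr).\tag{1}$$

Minimality can exclude some outcomes while leaving others available.

**Example 1.** A patient receives neither of two drugs ($X_1=X_2=0$) and stays ill, with utility $0$. The first drug alone would cure her (utility $1$), the second alone would do nothing, and both together would give a partial recovery (utility $1/2$). Let $d=1$. The harm caused by $X_1$ is $1$. The harm caused by $\{X_1,X_2\}$ is only $1/2$, because a strict subset already reaches the cure.

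## 4 The Complexity of Computing Harm

As in [1], the input lists the range of $O$, and the equations and utilities can be evaluated in polynomial time. For definiteness, all ranges are listed, equations are expressions or circuits, and utilities are rationals written in binary. A witness can then be checked in polynomial time by solving the equations.

The class $\mathrm{FP}^{\mathrm{NP}[\log n]}$ contains the functions computable in polynomial time with $O(\log n)$ queries to an NP oracle on inputs of length $n$. Since SAT is NP-complete [8], we may take the oracle to be SAT. Following [1], a function $f$ is *hard* for the class if every $g$ in the class equals $r_2\circ f\circ r_1$ for some polynomial-time functions $r_1$ and $r_2$. Note that $r_2$ does not see the original input. A hard function that belongs to the class is *complete*.

**Theorem 1.** *Computing $QH(M,\vec u,\vec X)$ is $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete. Hardness holds even if $\vec X$ is a single variable and all variables other than $O$ are binary.*

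**Proof.** *Membership.* List the outcomes as $o_0,\dots,o_m$, where $o_0$ is the actual outcome and $0=h(o_0)\le\dots\le h(o_m)$. Let
$$A=\{0\}\cup\{j:\vec X\text{ reaches }o_j\},\qquad B=\{j:\text{some strict subset of }\vec X\text{ reaches }o_j\}.$$
Then $0\notin B$, and by (1) the harm is $h(o_{j^*})$, where $j^*=\max(A\setminus B)$.

Call a pair $(S,j)$ *admissible* if $S\subseteq B$ and $j\in A\setminus S$, and give it the score $(m+1)|S|+j$. Whether some admissible pair has score at least $t$ is an NP question: guess the pair, a strict subset and a witness for each element of $S$, and a witness for $j$ if $j\neq0$. Scores are less than $(m+1)^2$, so binary search finds the highest score with $O(\log n)$ queries.

The admissible pair $(B,0)$ outscores every admissible pair with $S\ne B$. Hence the best pair is $(B,j^*)$, and $j^*$ is the remainder of the highest score modulo $m+1$.

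*Hardness.* Let $g\in\mathrm{FP}^{\mathrm{NP}[\log n]}$ be computed by a machine $T$ with a SAT oracle, and let $z$ be a binary input. By adding a clock, a query counter, and dummy queries, we may assume that, whatever answers it receives, $T$ halts in polynomial time after exactly $k$ queries, where $1\le k=O(\log(|z|+2))$.

For each $a\in\{0,1\}^k$, run $T$ on $z$ with the bits of $a$ as the answers, $1$ meaning "satisfiable". Let $\varphi_a$ be the conjunction of the queries answered $1$ in this run, each rewritten on fresh variables. (An empty conjunction is true.) Let $a^*$ be the sequence of correct answers. Then
$$a^*\text{ is the lexicographically largest }a\text{ for which }\varphi_a\text{ is satisfiable.}\tag{2}$$
Indeed, $\varphi_{a^*}$ is a conjunction of satisfiable formulas on disjoint variables. If $a>a^*$, then at the first position where they differ, both runs ask the same query, and $a$ answers $1$ while the correct answer is $0$. So $\varphi_a$ has an unsatisfiable conjunct.

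Let $c_a$ be the integer whose binary numeral is the string $1^k0\,z\,a$. It is positive and increases with $a$. Both $z$ and $a$ can be read off from it, since the initial block of ones gives $k$.

Let $\vec Y=(Y_1,\dots,Y_\ell)$ list the variables of all the formulas $\varphi_a$. The model $M$ has one binary exogenous variable $E$, which is $0$ in the context $\vec u$. Its endogenous variables are the binary variables $X,Y_1,\dots,Y_\ell$ and the outcome $O$, whose range consists of $0$ and the numbers $c_a$. Identifying truth values with $0$ and $1$, the equations are
$$X=E,\qquad Y_i=X,\qquad O=X\cdot\max_a\bigl(c_a\cdot\varphi_a(\vec Y)\bigr).$$
Let $\mathbf u$ be the identity and let $d=\max_a c_a$. Since $2^k$ is polynomial in $|z|$, we can compute $r_1(z)=(M,\vec u,X)$ in polynomial time.

All actual values are $0$, so $h(o')=o'$ for every outcome $o'$. The only strict subset of $\{X\}$ is empty, so by (1) the harm is the largest outcome that $X$ reaches.

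Every outcome that $X$ reaches equals $c_a$ for some satisfiable $\varphi_a$, and so is at most $c_{a^*}$ by (2). Conversely, let $\vec y$ be an assignment to $\vec Y$ that satisfies $\varphi_{a^*}$. Set $X$ to $1$ and freeze exactly those $Y_i$ with $y_i=0$. The other $Y_i$ copy $X$, so $\vec Y=\vec y$ and $O=c_{a^*}$. Therefore
$$QH(M,\vec u,X)=c_{a^*}.$$
The function $r_2$ reads $z$ and $a^*$ from this number and runs $T$ on $z$ with answers $a^*$. The output is $g(z)$. ∎

## 5 Comparison to BCH

Both hardness arguments use observation (2). BCH go on to express $a^*$ as a count of true variables. This takes variables for the oracle answers, a formula tying them to the queries, a formula converting binary to unary, and complementary copies of all the variables that should not be counted. A further reduction then builds a causal model that does the counting. In our proof, the equation for $O$ replaces all of these steps. One could also shorten their argument by quoting one of Krentel's complete problems, but that would only move the encoding into the citation.

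The direct proof also takes care of three points that need attention in [1].

First, in BCH's model the outcome can change only if an auxiliary switch equals $1$. That switch has the constant equation $0$ and is not part of the candidate cause, so it remains $0$ under every intervention that AC2 allows. We make the switch itself the cause and choose the truth assignment by freezing. This also makes AC3 automatic.

Second, a count of true variables takes only polynomially many values on instances of polynomial size. It therefore cannot be hard in the sense of Section 4, as taking $g$ to be the identity shows. The route through such counts gives Krentel's *metric* reductions, in which $r_2$ also sees $z$. We obtain the stronger form that BCH state by writing $z$ into the utilities. If metric reductions suffice, our proof works with $c_a=a+1$, reading $a$ as an integer, and the utilities are then polynomially bounded.

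Third, BCH's upper bound searches on the harm itself, treating "is the harm at least $t$?" as a question that one or two NP queries can settle. This is valid when $\vec X$ is a single variable. In general, AC3 acts separately on each outcome, as in Example 1, and the appendix shows that even deciding whether the harm is positive is $\mathrm P^{\mathrm{NP}[\log n]}$-hard. This is why our score includes $|S|$.

When analyzing qualitative harm, BCH use a variant of minimality, called ACH3. It disqualifies $\vec X$ altogether if a strict subset reaches any outcome of higher utility than the actual one. Theorem 1 holds for this variant too. In the membership proof, take $B=\{1,\dots,m\}$ if such a subset exists and $B=\emptyset$ otherwise. Membership in $B$ is still certified by a subset and a witness, and nothing else changes.

## 6 Discussion and Conclusion

Two features of the definition account for the hardness of computing harm. The choice of which variables to freeze supplies an arbitrary truth assignment, and the maximum over contrasting outcomes selects the largest sequence of oracle answers that such an assignment can support. Minimality plays no role in the lower bound, and costs only a constant factor in the number of queries in the upper bound. As in [1], the logarithmic bound on that number relies on the outcomes being listed in the input.

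## Appendix: The Complexity of Deciding Harm

There is *qualitative harm* exactly when $QH>0$. With a second switch, the construction of Section 4 also determines the complexity of deciding this.

The class $\mathrm P^{\mathrm{NP}[\log n]}$ consists of the languages whose characteristic functions lie in $\mathrm{FP}^{\mathrm{NP}[\log n]}$. The class DP consists of the intersections of an NP language with a co-NP language. Deciding, given $(\varphi,\psi)$, whether $\varphi$ is satisfiable and $\psi$ is unsatisfiable is DP-complete [9]. Part (b) below is BCH's Theorem 1, with minimality as formulated in their proof.

**Proposition 2.** *Deciding whether $QH(M,\vec u,\vec X)>0$ is (a) $\mathrm P^{\mathrm{NP}[\log n]}$-complete under AC3, and (b) DP-complete under ACH3.*

**Proof.** Both reductions use the cause $\vec X=\{X_1,X_2\}$, the equations $X_1=E$, $X_2=E$, and $Y_i=X_1$, the context $E=0$, and the default $d=1$. Once $X_1$ is set to $1$, freezing gives its copies any values we like.

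(a) Membership follows from Theorem 1. For hardness, let $T$ decide a language in the class. Define $\varphi_a$ and $a^*$ as before, reading answer sequences as integers. Let $b(\vec Y)$ be the largest $a$ for which $\varphi_a(\vec Y)$ is true. It exists because $\varphi_0$ is the empty conjunction, and by (2) its maximum over all assignments is $a^*$.

Add $k$ more copies of $X_1$, read together as an integer $N$. Let $O=N+1$ if $X_1=1$ and $N<b(\vec Y)+X_2$, and let $O=0$ otherwise. Then $\{X_1,X_2\}$ reaches exactly $1,\dots,a^*+1$, the set $\{X_1\}$ reaches exactly $1,\dots,a^*$, and $\{X_2\}$ reaches nothing. So only the outcome $a^*+1$ contributes to (1). Give outcome $a+1$ utility $1$ if $T$ accepts $z$ with answers $a$, and give all other outcomes utility $0$. The harm is positive iff $T$ accepts $z$ with the correct answers.

(b) The harm is positive iff $\mathbf u(o)<d$, the set $\vec X$ reaches an outcome better than $o$, and no strict subset reaches such an outcome. The first two conditions are in NP and the third is in co-NP.

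For hardness, given $\varphi$ and $\psi$ over $\vec Y$, let $\mathbf u$ be the identity and put
$$O=X_1\wedge\bigl(\psi(\vec Y)\vee(X_2\wedge\varphi(\vec Y))\bigr).$$
Some strict subset of $\vec X$ reaches $1$ iff $\psi$ is satisfiable, and $\vec X$ reaches $1$ iff $\varphi$ or $\psi$ is satisfiable. So there is harm iff $\varphi$ is satisfiable and $\psi$ is not. ∎

BCH's *strict* harm further requires that setting $\vec X$ to $\vec x'$, with nothing frozen, not lower the utility. This is a polynomial-time test on the witness for $\vec X$, and it always holds in the last model. Part (b) therefore covers strict harm as well.
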